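# The KL Coefficient Hidden in LoRA: Time-Uniform Regularization in KL-Free GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) is often trained by Group Relative Policy Optimization (GRPO) without a KL penalty, on the grounds that low rank regularizes the policy by itself. The existing bound for this effect diverges with the number of steps. We prove that the effect is permanent and compute its strength. Our teacher–student model has multi-step responses, verifiable rewards, Gaussian frozen weights, and an arbitrary distribution of contexts. Every adapter that does not lower the reward has per-token KL divergence bounded, up to constants and a logarithm, by the systematic error of the base model plus the ratio of trainable to effective frozen parameters. Under a fourth-moment condition, KL-free GRPO over low-rank adapters is asymptotically equivalent to one KL-regularized step from the reference policy, with an explicit coefficient $\beta>0$. The drift bound is tight up to the logarithm and fails for full fine-tuning. A version of it holds, without linearization, for adapters in every layer of an arbitrary network with a frozen random head.

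## 1 Introduction

Reinforcement learning (RL) for language models usually penalizes the Kullback–Leibler (KL) divergence to a reference policy. The paper *LoRA as an Implicit KL Regularizer in GRPO Fine-Tuning: From Theory to Practice*, cited below as [IKL], proposes that LoRA makes this penalty unnecessary. In its experiments the divergence grows with the rank, and removing the penalty hardly affects LoRA while it destabilizes full fine-tuning.

The theorem of [IKL] does not yet explain these findings. It concerns a supervised loss, and its bound is doubly exponential in the number of steps. For a $d\times k$ layer, the rank enters its final bound through $(2\sqrt r+\sqrt d+\sqrt k)^2$, which varies by at most a factor of four over all ranks. There is also a real obstacle: a rank-one matrix of large norm can make a policy deterministic, so rank alone cannot keep the divergence small.

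We show that the regularizer comes from the interaction of rank with reward. A small adapter carries too little information to be correlated with most decisions of the frozen model, so it acts on those decisions as a blind shift of the logits. A model that beats chance loses reward under any blind shift, in proportion to the KL divergence the shift creates.

This gives three results. First, all reward-preserving adapters lie in a small KL ball, whatever the optimizer or training time (Theorem 1). Second, on this set the KL-free objective equals a KL-regularized objective with an explicit coefficient, up to a vanishing relative error (Theorem 2). For isotropic data, gradient flow finds this solution and its divergence is linear in the rank (Theorem 3). Third, a drift bound holds for deep networks with no dependence on their architecture or Lipschitz constant (Theorem 4).

## 2 Related Work

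LoRA (Hu et al., 2022) replaces a frozen matrix $W_0\in\mathbb R^{d\times k}$ by $W_0+BA$, where the factors have inner dimension $r$. Sun et al. (2023) observed stable KL-free RL with LoRA, and Biderman et al. (2024) observed reduced forgetting. Schulman and Thinking Machines Lab (2025) argue that RL needs little adapter capacity. Kazakov and Javat (2026) report stable KL-free training at low rank and collapse at high rank.

The closest theorem is the finite-time bound of [IKL]. Zhang et al. (2026) bound weight updates given a KL constraint, which is the converse direction. Liu et al. (2026) analyze the spectrum of LoRA in a regression surrogate for GRPO. Zhu et al. (2026) use adapter compression to bound generalization error. Shenfeld et al. (2025) argue that on-policy RL selects the KL-closest reward-optimal policy, which need not be close. To our knowledge, no earlier result gives a rank-dependent KL bound for unlimited training time or identifies the implicit coefficient.

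Our proofs use the entropy form of the geometric Brascamp–Lieb inequality (Barthe, 2004; Carlen and Cordero-Erausquin, 2009). They also adapt fast-rate arguments under a margin condition (Massart and Nédélec, 2006) and information bounds on selection bias (Russo and Zou, 2016).

With binary rewards, on-policy GRPO (Shao et al., 2024) samples $G\ge2$ responses and standardizes their rewards to obtain advantages $\hat A_i$, set to zero if all rewards agree. It then moves along $G^{-1}\sum_i\hat A_i\nabla\log\pi(y_i)$. If the success probability is $P$, the mean update is $\nabla\varphi(P)$ (Davis and Recht, 2025). Here $\varphi(0)=0$, and conditioning on the number of successes gives

$$p(1-p)\varphi'(p)=\mathop{\mathbb E}_{X\sim \mathrm{Bin}(G,p)}\frac{\sqrt{X(G-X)}}{G},\qquad \varphi'(p)=\mathop{\mathbb E}_{X\sim \mathrm{Bin}(G-2,p)}\frac{G-1}{\sqrt{(X+1)(G-1-X)}}. \tag{1}$$

Both are Bernstein polynomials. Hence on $[0,1]$ the first is concave, the second is convex and positive, and both are symmetric about $1/2$. For $G=2$ we have $\varphi(p)=p$. Up to a constant factor, this case also covers the unstandardized advantages used in [IKL].

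## 3 Problem Setting

At each step the policy sees a context $\xi\sim\mu$ and chooses among $m\ge2$ candidate tokens. A context consists of a unit hidden state $x_\xi\in\mathbb R^k$, with $k\ge2$, and a matrix $O_\xi\in\mathbb R^{m\times d}$ whose orthonormal rows embed the candidates. The law $\mu$ is arbitrary and may be a finite dataset.

Let $S$ be the softmax, and let $\Pi$ project onto $\mathcal H=\{z\in\mathbb R^m:\sum_i z_i=0\}$. The centered logits of a matrix $W$ are $\Phi_\xi W=\Pi O_\xi Wx_\xi$, and $\Phi_\xi\Phi_\xi^*=I_{\mathcal H}$. Define

$$\|\Delta\|_\mu^2=\mathbb E_\xi|\Phi_\xi\Delta|^2,\qquad n=1/\|\mathbb E_\xi\Phi_\xi^*\Phi_\xi\|_{\rm op}.$$

The number $n$ counts the frozen parameters that the data effectively use. We call the data *isotropic* if $\|\Delta\|_\mu^2=\|\Delta\|_F^2/n$ for all $\Delta$. In that case $n=dk/(m-1)$.

**Reference policy.** Let $U,N$ be independent $d\times k$ matrices with i.i.d. standard Gaussian entries, drawn after $\mu$ is fixed. The correct token is $y^*=\arg\max_i(\Phi_\xi U)_i$, and the frozen weights are

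$$W_0=\alpha U+\sigma N,\qquad \alpha,\sigma>0.$$

We also allow any fixed systematic error $b_\xi\in\mathcal H$ with $|b_\xi|\le1$. Writing $z_\xi=\Phi_\xi W_0$, the policy with adapter $\Delta=BA$ is

$$\pi_\Delta(\xi)=S(z_\xi+b_\xi+\Phi_\xi\Delta).$$

Let $p_\Delta(\xi)$ be its probability of the correct token.

**Responses.** A prompt is an $m$-ary tree of depth $T$ with independent contexts at its nodes. A response is a path from the root, and it earns reward one if every token is correct. Thus

$$J(\Delta)=\mathbb E_{\xi_1,\dots,\xi_T}\,\varphi\Big(\prod_{t=1}^Tp_\Delta(\xi_t)\Big),\qquad \mathrm{KL}(\Delta)=T\,\mathbb E_\xi D_{\rm KL}(\pi_\Delta(\xi)\|\pi_0(\xi)).$$

By the chain rule, $\mathrm{KL}(\Delta)$ is the divergence between response distributions. We write $\mathrm{KL}^{\to}$ for the divergence with its arguments exchanged. These quantities are evaluated at the realized $U,N$, and the adapter may depend on both in any way.

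Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $m,\ T,\ G$ | Candidates per step, response length, group size |
| $D=r(d+k)$ | Trainable parameters |
| $\varepsilon=D/n$ | Ratio of trainable to effective frozen parameters |
| $\tau=\mathbb E_\xi\lvert b_\xi\rvert^2+\varepsilon\log(1/\varepsilon)$ | Scale of the per-token drift |
| $P_0=(\mathbb E_\xi p_0)^T$ | Success rate of the reference |
| $u(\delta)=\lvert\delta\rvert^2/(1+\lvert\delta\rvert^2)$ | Saturating size of a logit shift |

Unless stated otherwise, $c,C>0$ depend only on $m,G,\alpha,\sigma$ and may change from line to line. *With high probability* means with probability at least $1-e^{-D}$ over $U,N$. We study the following question.

> *If GRPO runs indefinitely on a low-rank adapter with no penalty, how far can the policy move, and which KL-regularized problem does it solve?*

## 4 Theoretical Analysis of the Implicit KL Penalty

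For a fixed context, $v=\Phi_\xi U$ and $g=\Phi_\xi N$ are independent standard Gaussians on $\mathcal H$, and $z=\alpha v+\sigma g$. Define

$$\psi_Q(p)=\varphi(Qp)/Q,\qquad h_Q(\delta)=\mathbb E_{v,g}\,\psi_Q\big(S(z+\delta)_{y^*}\big).$$

The number $Q\in[0,1]$ will be the probability of getting all other steps right. Since $\psi_Q(p)$ is a polynomial in $(Q,p)$, it is also defined at $Q=0$.

**Proposition 1** (Cost of a Blind Shift). *For all $Q\in[0,1]$ and $\delta\in\mathcal H$,*

$$c\,u(\delta)\le h_Q(0)-h_Q(\delta)\le C\,u(\delta).$$

*Moreover, $\nabla h_Q(0)=0$ and $\nabla^2h_Q(0)=-\kappa_QI_{\mathcal H}$ with $\kappa_Q\ge c$. The constants are locally uniform in $\alpha,\sigma>0$.*

*Proof.* By shift invariance we may take $v,g$ standard in $\mathbb R^m$. Permutation symmetry makes the gradient at zero vanish and the Hessian scalar on $\mathcal H$. Put $\ell=z+\delta$, $\pi=S(\ell)$, and

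$$I_{ij}(\delta)=\mathbb E\big[\mathbf 1\{y^*=i\}\,\pi_i\pi_j\,\varphi'(Q\pi_i)\big].$$

The derivative of $\pi_i$ in direction $\delta$ is $\sum_j\pi_i\pi_j(\delta_i-\delta_j)$. Exchangeability gives $I_{ji}(\delta)=I_{ij}(\delta^{ij})$, where $\delta^{ij}$ swaps coordinates $i$ and $j$. Therefore

$$\langle\nabla h_Q(\delta),\delta\rangle=\sum_{\delta_i>\delta_j}(\delta_i-\delta_j)\big[I_{ij}(\delta)-I_{ij}(\delta^{ij})\big].\tag{2}$$

Fix a pair and let $t=\delta_i-\delta_j>0$. Condition on $v$ with $y^*=i$, on $g_i+g_j$, and on the other coordinates of $g$. Only $s=\ell_i-\ell_j$ remains random. Its law is $\mathcal N(s_0+t,2\sigma^2)$ under $\delta$ and $\mathcal N(s_0-t,2\sigma^2)$ under $\delta^{ij}$, where $s_0=\alpha(v_i-v_j)>0$. In both cases the integrand is the same function $\Omega(s)=\pi_i\pi_j\varphi'(Q\pi_i)$. It has two properties.

First, $\Omega(s)\le\Omega(-s)$ for $s\ge0$. Negating $s$ exchanges $\pi_i$ and $\pi_j$. Since $Q\pi_i\in[Q\pi_j,1-Q\pi_j]$ and $\varphi'$ is convex and symmetric, $\varphi'(Q\pi_i)\le\varphi'(Q\pi_j)$.

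Second, $\Omega$ is strictly decreasing for $s>0$. With $p=Q\pi_i$,

$$(\log\Omega)'(s)=-(\pi_i-\pi_j)+\frac{p\varphi''(p)}{\varphi'(p)}\cdot\frac{1-\pi_i+\pi_j}{2}.$$

If $p\le1/2$, then $\varphi''(p)\le0$ and the expression is negative. If $p>1/2$, the nonconstant concave symmetric polynomial $p(1-p)\varphi'(p)$ has negative derivative, so

$$\frac{p\varphi''(p)}{\varphi'(p)}<\frac{2p-1}{1-p}\le\frac{2\pi_i-1}{1-\pi_i}.$$

Because $\pi_j\le1-\pi_i$, the second term of $(\log\Omega)'$ is less than $2\pi_i-1\le\pi_i-\pi_j$.

Together these give $\Omega(s_0+w)<\Omega(|s_0-w|)\le\Omega(s_0-w)$ for $w>0$. Let $\phi$ be the $\mathcal N(0,2\sigma^2)$ density. The conditional value of the bracket in (2) is

$$\int_0^\infty[\Omega(s_0+w)-\Omega(s_0-w)]\,[\phi(w-t)-\phi(w+t)]\,dw<0.$$

Thus $h_Q$ strictly decreases along rays. As $\delta\to0$ along a ray, the second factor divided by $t$ tends to $-2\phi'(w)>0$. Dominated convergence then gives $\kappa_Q>0$.

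Taylor's theorem and compactness in $(Q,\alpha,\sigma,\delta)$ give the two bounds for $|\delta|\le1$. Monotonicity along rays and boundedness extend them to all $\delta$. $\square$

Different contexts share the same weights. The next inequality shows that they nevertheless behave like $n$ independent samples. It is the geometric Brascamp–Lieb inequality, and we recall the entropy proof because Section 5.2 builds on it.

Let $\nu$ be a law with density $\varrho$ relative to the standard Gaussian. Write $\mathrm{Ent}(\nu)=\mathbb E_\nu\log\varrho$ and $I(\nu)=\mathbb E_\nu|\nabla\log\varrho|^2$, and let $\nu_t$ be its Ornstein–Uhlenbeck evolution. We use three standard facts (Bakry et al., 2014):

$$\mathrm{Ent}(\nu)=\int_0^\infty I(\nu_t)\,dt,\qquad I(\nu_t)\text{ is nonincreasing},\qquad \mathrm{Ent}(\nu)\le \tfrac12I(\nu).\tag{3}$$

**Proposition 2** (Decoupling). *Let $\Gamma$ be a standard Gaussian vector. Suppose $R_\xi R_\xi^*=I$ and $\mathbb E_\xi R_\xi^*R_\xi\preceq I/n$. Let $|f(\xi,g)|$ grow at most linearly in $g$, uniformly in $\xi$, and put $Z=\mathbb E_\xi f(\xi,R_\xi\Gamma)$. With $\mathbb E_g$ a standard Gaussian expectation,*

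$$\mathbb P\big(Z>\mathbb E_\xi\log\mathbb E_ge^{f(\xi,g)}+s/n\big)\le e^{-s}.\tag{4}$$

*If also $|f(\xi,\cdot)|\le e(\xi)$, then*

$$\mathbb P\Big(|Z-\mathbb EZ|>\sqrt{2s\,\mathbb E_\xi e(\xi)^2/n}\Big)\le2e^{-s}.\tag{5}$$

*Proof.* The score of the marginal $R_\xi\nu_t$ is the conditional expectation of $R_\xi\nabla\log\varrho_t$. By Jensen's inequality, $n\,\mathbb E_\xi I(R_\xi\nu_t)\le I(\nu_t)$. Integrating in $t$ gives $n\,\mathbb E_\xi\mathrm{Ent}(R_\xi\nu)\le\mathrm{Ent}(\nu)$. For $\varrho\propto e^{nZ}$, the Gibbs variational principle yields

$$\log\mathbb Ee^{nZ}=n\mathbb E_\nu Z-\mathrm{Ent}(\nu)\le n\,\mathbb E_\xi\big[\mathbb E_\nu f-\mathrm{Ent}(R_\xi\nu)\big]\le n\,\mathbb E_\xi\log\mathbb E_ge^{f}.$$

Markov's inequality gives (4). Applying the same bound to multiples of $f-\mathbb E_gf$, together with Hoeffding's lemma, gives (5). $\square$

We apply this with $\Gamma=(U,N)$ and $R_\xi=\Phi_\xi\oplus\Phi_\xi$. The first main theorem needs only the first of the following assumptions.

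**Assumption 1.** *The adapter is small: $\varepsilon\le1/e$.*

**Assumption 2.** *The seminorm $\|\cdot\|_\mu$ is a norm, and $\mathbb E_\xi|\Phi_\xi\Delta|^4\le K\|\Delta\|_\mu^4$ for all $\Delta$.*

For example, independent and uniformly distributed $x_\xi$ and $O_\xi$ are isotropic and satisfy Assumption 2 with $K=9$.

**Theorem 1** (Time-Uniform Trust Region). *Under Assumption 1, with high probability, every $\Delta$ of rank at most $r$ satisfies*

$$\frac{\mathrm{KL}(\Delta)}{T}\le C\tau+C\,\frac{(J(0)-J(\Delta))_+}{P_0}.\tag{6}$$

*The constant does not depend on $T,d,k,r,\mu$ or the norm of $\Delta$.*

*Proof.* We prove (6) with its left side replaced by $\mathcal D(\Delta)=\mathbb E_\xi[(1+|z|)u(\delta)]$, where $\delta=\Phi_\xi\Delta$. This suffices, because the divergence at one context is at most $|\delta|^2/2$ and also at most $\max_i\log(1/\pi_{0,i})\le C(1+|z|)$.

*Step 1: one adapter.* Let $\mathrm{sig}$ be the logistic function. Set $\theta(\delta)=(\mathrm{sig}(\delta_i-\delta_j))_{i,j}$ and $V(\delta)=|\theta(\delta)-\theta(0)|^2$, so that $cu\le V\le Cu$. For fixed $\Delta$ and $Q$, define

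$$f=\psi_Q(p_\Delta)-\psi_Q(p_0)+c_1(1+|z|)V(\delta).$$

We have $u(\delta)\le2u(b+\delta)+2|b|^2$. For a small constant $c_1$, Proposition 1 therefore gives

$$\mathbb E_{v,g}f\le C|b|^2-c\,u(\delta).$$

Also $|f|\le C(1+|z|)\sqrt{u(\delta)}$. For a small constant $c_2\le 1$, it follows that

$$\mathbb E_{v,g}e^{c_2f}\le1+c_2\mathbb E_{v,g}f+c_2^2\,\mathbb E_{v,g}[f^2e^{|f|}]\le1+C|b|^2.$$

By (4), $\mathbb E_\xi f\le C(\mathbb E_\xi|b|^2+s/n)$ except with probability $e^{-s}$.

*Step 2: all adapters.* We use a consequence of the theorems of Warren and Haussler (Anthony and Bartlett, 1999, Chapters 8, 11 and 18). Suppose each function in a $[0,1]$-valued class is a fixed monotone transform of an expression that is quadratic in $D$ parameters. Then, for every probability measure, the class has an $L^1$ net of radius $a\le 1/2$ and size at most $(C/a)^{CD}$.

Apply this to each coordinate of $\theta(\Phi_\xi BA)$. We obtain a deterministic net of pairs $(\Delta',Q')$, of size at most $e^{CD\log(1/\varepsilon)}$, such that every $(\Delta,Q)$ has a neighbor with

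$$\mathbb E_\xi|\theta-\theta'|_1+|Q-Q'|\le\varepsilon^2.$$

Put $\zeta=z+b$. The probability of token $i$ is

$$\pi_i=\Big(1+\sum_{j\ne i}e^{\zeta_j-\zeta_i}\frac{\theta_{ji}}{1-\theta_{ji}}\Big)^{-1}.$$

Its derivative in $\theta_{ji}\in(0,1)$ has magnitude $\pi_i\pi_j/(\theta_{ji}(1-\theta_{ji}))\le e^{|\zeta_j-\zeta_i|}$. Hence $f$ is $Ce^{2|z|}$-Lipschitz in $(\theta,Q)$. Since $|f|\le C(1+|z|)$,

$$|f-f'|\le\frac C\varepsilon\big(|\theta-\theta'|_1+|Q-Q'|\big)+CY,\qquad Y=(1+|z|)\mathbf 1\{e^{2|z|}>1/\varepsilon\}.$$

Now $\mathbb E_{v,g}e^Y\le1+\varepsilon\,\mathbb Ee^{1+3|z|}$, so (4) gives $\mathbb E_\xi Y\le C\varepsilon$ except with probability $e^{-2D}$. A union bound over the net shows that, with high probability, for all $\Delta$ and $Q$,

$$\mathbb E_\xi[\psi_Q(p_\Delta)-\psi_Q(p_0)]\le C\tau-c\,\mathcal D(\Delta).\tag{7}$$

*Step 3: whole responses.* Replace $p_0$ by $p_\Delta$ one position at a time. The variable $Q_t=\prod_{i<t}p_\Delta(\xi_i)\prod_{i>t}p_0(\xi_i)$ is independent of $\xi_t$. By (7),

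$$J(\Delta)-J(0)=\sum_t\mathbb E\Big[Q_t\,\mathbb E_\xi[\psi_{Q_t}(p_\Delta)-\psi_{Q_t}(p_0)]\Big]\le\big(C\tau-c\,\mathcal D(\Delta)\big)\sum_t\mathbb EQ_t.$$

If $c\,\mathcal D(\Delta)\le C\tau$, we are done. Otherwise use $\sum_t\mathbb EQ_t\ge\mathbb EQ_1\ge P_0$ and rearrange. $\square$

Since (6) holds for all adapters at once, it covers every checkpoint of every optimizer: LoRA can leave the KL ball only by losing reward. The next statement rules this out for two training rules.

**Corollary 1** (Unlimited Training). *Start from $B=0$, on the event of Theorem 1. Gradient flow on $(A,B)$ satisfies $\mathrm{KL}\le CT\tau$ at all times. Sampled GRPO with step sizes $\gamma_i/(1+\|A_i\|_F^2+\|B_i\|_F^2)$, where $\sum_i\gamma_i^2\le1$, satisfies*

$$\sup_i\frac{\mathrm{KL}(B_iA_i)}T\le C\tau+\frac{C_T}{P_0}\Big(s\sum_i\gamma_i^2\Big)^{1/2}$$

*with probability at least $1-e^{-s}$, for each $s\ge1$. Here $C_T$ may also depend on $T$.*

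*Proof.* Gradient flow does not decrease $J$. For the sampled rule, let $\hat M$ be the estimate of $\nabla J(BA)$ and $a$ the step size. The estimate and the first two derivatives of $J$ are bounded by $C_T$. One step changes $BA$ by

$$a(\hat MA^\top A+BB^\top\hat M)+a^2\hat MA^\top B^\top\hat M.$$

The two terms have norms at most $C_T\gamma_i$ and $C_T\gamma_i^2$. The inner product of the first with $\nabla J$ has nonnegative conditional mean. Taylor's theorem and the maximal Azuma–Hoeffding inequality bound $\sup_i(J(0)-J(B_iA_i))$ by $C_T(s\sum_i\gamma_i^2)^{1/2}$. Now apply (6). $\square$

We now identify the penalty. Let $\pi=S(z)$ and $p=\pi_{y^*}$. Let $Q$ be a product of $T-1$ further independent copies of $p$, and put $P=Qp$. Define

$$\boxed{\ \beta=\frac{\mathbb E\big[\,2P\varphi'(P)\,(p-|\pi|^2)-P^2\varphi''(P)\,|e_{y^*}-\pi|^2\,\big]}{\mathbb E[1-|\pi|^2]}\ }\tag{8}$$

and $F=\mathbb E[1-|\pi|^2]/(m-1)$. As a function of the logits, $p$ has gradient $p(e_{y^*}-\pi)$ and Laplacian $2p(|\pi|^2-p)$. The numerator of (8) is therefore $(m-1)\mathbb E[Q\kappa_Q]$. By Proposition 1, $\beta=\mathbb E[Q\kappa_Q]/F>0$.

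For two candidates and $T=1$, $G=2$, formula (8) reads

$$\beta=\frac{\mathbb E[p(1-p)(2p-1)]}{\mathbb E[p(1-p)]}.$$

This is the reference policy's edge over chance, weighted toward the decisions on which it is uncertain.

The KL-regularized step from the reference, and the gradient energy available at rank $r$, are

$$L(\Delta)=\langle\nabla J(0),\Delta\rangle-\beta\,\mathrm{KL}^{\to}(\Delta),\qquad \mathcal E_r=\max_{1\le \operatorname{rank}\Delta\le r}\frac{\langle\nabla J(0),\Delta\rangle^2}{TF\|\Delta\|_\mu^2}.$$

From here through Section 5.1, constants may also depend on $T$ and $K$. We write $\eta$ for $C\sqrt\tau$, and $1\pm\eta$ for a factor in $[1-\eta,1+\eta]$.

**Theorem 2** (KL-Free LoRA Is KL-Regularized). *Suppose Assumptions 1 and 2 hold and $\tau\le c$. With high probability, the following hold over adapters of rank at most $r$.*

1. *If $J(\Delta)\ge J(0)$ or $L(\Delta)\ge0$, then $\mathrm{KL}^{\to}(\Delta)=(1\pm\eta)\mathrm{KL}(\Delta)$ and*
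$$J(\Delta)-J(0)=\langle\nabla J(0),\Delta\rangle-(1\pm\eta)\,\beta\,\mathrm{KL}(\Delta).$$
2. *A maximizer of either $J-J(0)$ or $L$ attains at least a fraction $1-\eta$ of the maximum of the other.*
3. *For every explicit penalty $\lambda\ge0$, each maximizer of $J-\lambda\,\mathrm{KL}$ satisfies*
$$\mathrm{KL}(\Delta)=(1\pm\eta)\frac{\mathcal E_r}{2(\beta+\lambda)^2},\qquad J(\Delta)-J(0)=(1\pm\eta)(\beta+2\lambda)\,\mathrm{KL}(\Delta).\tag{9}$$
*The second identity also holds at every stationary point of $J-\lambda\,\mathrm{KL}$ in $(A,B)$ with $J(BA)\ge J(0)$.*

*Proof.* Let $\mathcal C$ be the set of matrices of rank at most $2r$, and put $q(Y)=TF\|Y\|_\mu^2/2$.

*Step 1: uniform concentration.* Let $X$ be a Gaussian matrix with covariance $\mathbb E_\xi\Phi_\xi^*\Phi_\xi$. If $\|Y\|_\mu=\|Y'\|_\mu=1$, the signs of $\langle X,Y\rangle$ and $\langle X,Y'\rangle$ differ with probability proportional to the angle between $Y$ and $Y'$. This probability is at least $\|Y-Y'\|_\mu/4$. Applying the Warren–Haussler bound to these signs, the $\|\cdot\|_\mu$-unit sphere of $\mathcal C$ has an $a$-net of size $(C/a)^{CD}$.

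Let $\Psi(\xi,v,g)$ be a bounded $j$-linear form on $\mathcal H$, with $j\in\{0,1,2\}$. Apply (5) with $e(\xi)=C|\Phi_\xi Y|^j$, use Assumption 2, and take a union bound over an $\varepsilon$-net. This gives

$$\big|\mathbb E_\xi(\Psi-\mathbb E_{v,g}\Psi)[(\Phi_\xi Y)^{\otimes j}]\big|\le C\sqrt\tau\,\|Y\|_\mu^j\qquad\text{for all }Y\in\mathcal C.\tag{10}$$

The bound extends from the net because its left side is $C$-Lipschitz on the unit sphere. We use (10) for boundedly many $\Psi$.

*Step 2: the Hessian on low-rank directions.* Write $\varphi(p)=\sum_la_lp^l$. Then $J=\sum_la_lM_l^T$, where $M_l(\Delta)=\mathbb E_\xi p_\Delta^l$. Put $H_l(\delta)=\mathbb E_{v,g}S(z+\delta)_{y^*}^l$.

Apply (10) to the first two derivatives and the value of $\delta\mapsto S(z+b+\delta)_{y^*}^l$ at zero. Its derivatives through order three are bounded. Removing $b$ from the Gaussian mean and moving the base point to $\Delta$ therefore costs at most

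$$C\,\mathbb E_\xi\big[(|b|+|\Phi_\xi\Delta|)\,|\Phi_\xi Y|^j\big]\le C(\sqrt\tau+\|\Delta\|_\mu)\|Y\|_\mu^j.$$

Consequently, for $Y\in\mathcal C$ and $j\le2$,

$$\nabla^jM_l(\Delta)[Y^{\otimes j}]=\mathbb E_\xi\nabla^jH_l(0)[(\Phi_\xi Y)^{\otimes j}]+O\big((\sqrt\tau+\|\Delta\|_\mu)\|Y\|_\mu^j\big).$$

By symmetry $\nabla H_l(0)=0$, so

$$|\langle\nabla J(0),Y\rangle|\le C_0\sqrt\tau\,\|Y\|_\mu.\tag{11}$$

Furthermore, $\sum_la_lH_l(0)^{T-1}H_l(\delta)=\mathbb E[Qh_Q(\delta)]$, whose Hessian at zero is $-\beta FI_{\mathcal H}$.

Fix a large constant $R$, then take $\tau$ small, and let $\mathcal B=\{\Delta:\|\Delta\|_\mu\le R\sqrt\tau\}$. The chain rule gives

$$\nabla^2J(\Delta)[Y,Y]=-(1\pm\eta)\,2\beta\,q(Y)\qquad(\Delta\in\mathcal B,\ Y\in\mathcal C).\tag{12}$$

The same argument applies to the log-partition function $T\,\mathbb E_\xi\log\sum_ie^{(z+b+\Phi_\xi\Delta)_i}$. Since $\mathbb E[\operatorname{diag}\pi-\pi\pi^\top]=FI_{\mathcal H}$, its Hessian is $(1\pm\eta)2q(Y)$. Both divergences are Bregman divergences of this function. On $\mathcal B\cap\mathcal C$ they therefore equal $(1\pm\eta)q(\Delta)$, and their derivatives in direction $\Delta$ equal $(1\pm\eta)2q(\Delta)$.

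*Step 3: localization.* If $J(\Delta)\ge J(0)$, the proof of Theorem 1 gives $\mathbb E_\xi u(\Phi_\xi\Delta)\le C\tau$. By the Paley–Zygmund inequality, $|\Phi_\xi\Delta|^2\ge\|\Delta\|_\mu^2/2$ with probability at least $1/(4K)$. Hence $\Delta\in\mathcal B$.

The function $L$ is concave and vanishes at zero. At low-rank points on the boundary of $\mathcal B$, (11) gives $L\le(C_0R-cR^2)\tau<0$. So $L(\Delta)\ge0$ also implies $\Delta\in\mathcal B$. Taylor's theorem and (12) now prove part 1.

*Step 4: maximizers.* For adapters in $\mathcal B$,

$$J(\Delta)-J(0)-\lambda\,\mathrm{KL}(\Delta)=\langle\nabla J(0),\Delta\rangle-(1\pm\eta)(\beta+\lambda)q(\Delta).$$

Without the error factor, the maximum of the right side is $\mathcal E_r/(2(\beta+\lambda))$. By (11), it is attained inside $\mathcal B$ when $R$ is large. The true maximum is thus within a factor $1\pm\eta$ of this value.

At a stationary point the derivative in direction $\Delta$ vanishes, so

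$$\langle\nabla J(0),\Delta\rangle=(1\pm\eta)\,2(\beta+\lambda)q(\Delta).$$

This proves the second identity in (9). It also shows that the penalized gain equals $(1\pm\eta)(\beta+\lambda)q(\Delta)$, and comparison with the maximum proves the first identity.

The same computation applies to $L$. At a maximizer of either $L$ or $J-J(0)$, both functions equal $(1\pm\eta)\mathcal E_r/(2\beta)$. This proves part 2. $\square$

Theorem 2 separates two roles. The base model and the GRPO objective set the coefficient $\beta$, while the rank sets the amount of gradient $\mathcal E_r$ that the adapter can use.

An explicit penalty only changes $\beta$ to $\beta+\lambda$. To leading order, it divides the divergence by $(1+\lambda/\beta)^2$ and forfeits a fraction $\lambda^2/(\beta+\lambda)^2$ of the gain. A penalty with $\lambda\ll\beta$ is therefore nearly redundant, which agrees qualitatively with the experiments of [IKL].

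## 5 Sharpness and Scope

### 5.1 Tightness of the KL Bound

We first show that training reaches the solution of Theorem 2 and that the linear dependence on rank is exact.

**Theorem 3** (Convergence and Rank Law). *In the setting of Theorem 2, suppose the data are isotropic. With high probability:*

1. *For almost every initial $(A,B)$ with $J(BA)\ge J(0)$, KL-free gradient flow converges, and its limit satisfies both identities in (9) with $\lambda=0$.*
2. *If $b=0$, these limits and all global maximizers satisfy*
$$c\,\frac{r(d+k)}{dk}\le\mathrm{KL}\le C\,\frac{r(d+k)}{dk}.$$

*Proof.* *Part 1.* The product $BA$ stays in $\mathcal B$, and $\Sigma=B^\top B-AA^\top$ is conserved. The identity $\|B^\top B\|_F^2=\|BA\|_F^2+\langle B^\top B,\Sigma\rangle$ then bounds both factors.

The function $J$ is real analytic, because the softmax has a bounded holomorphic extension to a complex strip. Bounded analytic gradient flows converge to stationary points, by Łojasiewicz's theorem. By the center-stable manifold theorem, the limit has negative semidefinite Hessian for almost every initial point (see Lee et al., 2019).

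To analyze the limit $\Delta=BA$, we follow Ha et al. (2020). Let $M=\nabla J(\Delta)$ and $\Lambda=(1+\eta)\beta TF/n$. Stationarity gives $MA^\top=0$ and $B^\top M=0$. If $M\ne0$, let $w_1,w_2$ be its top left and right singular vectors. Apply the second-order condition in direction $\dot B=w_1a^\top$, $\dot A=a'w_2^\top$, use (12), and optimize the relative scale of $a,a'\in\mathbb R^r$. This gives

$$\|M\|_{\rm op}\langle a,a'\rangle\le\Lambda\,|A^\top a|\,|Ba'|.$$

Taking $a=a'$ shows that both factors have rank $r$. Let $w$ be the right singular vector of $\Delta$ with singular value $s_r(\Delta)$. Choosing $A^\top a=w$ and $a'=Aw$ gives $\|M\|_{\rm op}\le\Lambda s_r(\Delta)$.

By the Eckart–Young theorem, $\Delta$ is then a best rank-$r$ approximation of $\Delta+M/\Lambda$. This is also true if $M=0$. For a global maximizer $\Delta^*$, we obtain $\langle M,\Delta^*-\Delta\rangle\le\Lambda\|\Delta^*-\Delta\|_F^2/2$. Using (12) again,

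$$J(\Delta^*)-J(\Delta)\le2\eta\beta\,q(\Delta^*-\Delta)\le C\eta\,\mathcal E_r/\beta.$$

The last step holds because both points have nonnegative gain, which forces $q\le C\mathcal E_r/\beta^2$. The gain at $\Delta$ is therefore $(1\pm\eta)\mathcal E_r/(2\beta)$. The stationary-point identity in Theorem 2 completes part 1.

*Part 2.* By (9), it suffices to show $c\varepsilon\le\mathcal E_r\le C\varepsilon$.

When $b=0$, the variable $\nabla M_l(0)[Y]$ has mean zero. By (5), it is at most $C\sqrt\varepsilon$ in absolute value on a $1/4$-net, of size $e^{CD}$, of the rank-$r$ matrices with $\|Y\|_\mu=1$. The difference of two rank-$r$ matrices splits into two orthogonal parts of rank at most $r$. So the supremum is at most twice the maximum over the net, as in Candès and Plan (2011). Thus $\mathcal E_r\le C\varepsilon$.

For the lower bound, differentiate in direction $U$. Since $v_{y^*}\ge\langle\pi_0,v\rangle$ and $\varphi'\ge c$, inequality (5) gives

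$$\langle\nabla J(0),U\rangle\ge c\,(\mathbb E_\xi p_0)^{T-1}\,\mathbb E_\xi\big[p_0\min\{1,v_{y^*}-\langle\pi_0,v\rangle\}\big]\ge c.$$

With high probability $\|U\|_F^2\le Cdk$, so $\|\nabla J(0)\|_F^2\ge c/(dk)$. Hence

$$\mathcal E_r=\frac n{TF}\sum_{i\le r}s_i(\nabla J(0))^2\ge\frac{c\,r}{\min(d,k)}\ge c\,\varepsilon.\qquad\square$$

Both the small adapter and the competent reference are necessary.

**Proposition 3** (Two Failures). *Let $x_\xi,O_\xi$ be independent and uniform, with $b=0$ and $\varepsilon\le c$. With high probability:*

1. *Under full fine-tuning, every maximizing sequence has entropy tending to zero, $\mathrm{KL}^{\to}\to\infty$, and $\liminf\mathrm{KL}/T\ge c$.*
2. *If $\alpha<0$ and $G=2$, some rank-one adapter increases $J$ and has $\mathrm{KL}/T\ge c$.*

*Proof.* Taking $\Delta=sU$ with $s\to\infty$ shows that $\sup J=\varphi(1)$. Along any maximizing sequence, $p_\Delta\to1$ in $\mu$-probability. The entropy then vanishes, $\mathrm{KL}^\to$ diverges, and $\mathrm{KL}/T\to\mathbb E_\xi\log(1/p_0)\ge1-\mathbb E_\xi p_0$. By (5), this is at least $c$.

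If $\alpha<0$, the correct token has the smallest mean logit given $v$. By (5), $\mathbb E_\xi p_0\le1/m-c$. Fix any rank-one $\Delta$. As $s\to\infty$, the policy $\pi_{s\Delta}$ chooses a token that does not depend on $U,N$. By (5), its per-token accuracy and the mean reference probability of its choice are both $1/m+O(\sqrt\varepsilon)$. Both claims follow for large $s$. $\square$

### 5.2 Scaling to Deep Networks

We now place the adapters inside an arbitrary network and freeze its head $W_0$. Let $\Theta$ be a family of at most $e^D$ adapters, where now $D\ge1$ is arbitrary. Each $\vartheta\in\Theta$ replaces $x_\xi$ by a unit vector $x^\vartheta_\xi$, as after a final normalization layer. The maps $\xi\mapsto x_\xi^\vartheta$ need only be measurable and fixed before $U,N$ are drawn. For 16-bit LoRA on layers of shapes $d_l\times k_l$, one may take $D=16r\sum_l(d_l+k_l)$.

Take $b=0$. The adapted policy is $S(O_\xi W_0x_\xi^\vartheta)$. Let $\bar p_\vartheta$ be its per-token accuracy, so that its success rate is $\bar p_\vartheta^{\,T}$, and let $\bar p_0$ be that of the reference. The number $n$ still refers only to the reference features.

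**Theorem 4** (Any Architecture). *With high probability, every $\vartheta\in\Theta$ satisfies*

$$\frac{\mathrm{KL}(\vartheta)}T\le C\Big(\frac Dn+\bar p_0-\bar p_\vartheta\Big),$$

*where $C$ depends only on $m,\alpha,\sigma$. In particular, every adapter that preserves the success rate has $\mathrm{KL}/T\le CD/n$.*

The logit shift now depends on $W_0$, and the adapted features may all point in one direction. Proposition 2 therefore does not apply directly. We replace it by a conditional version obtained from the Ornstein–Uhlenbeck resolvent.

*Proof.* Fix $\vartheta$. For each context write $x^\vartheta=\rho x+sx'$, where $x'\perp x$ is a unit vector and $s=\sqrt{1-\rho^2}$. Put $z'=\Pi O_\xi W_0x'$ and $\varsigma^2=\alpha^2+\sigma^2$. Then $z,z'$ are independent $\mathcal N(0,\varsigma^2I_{\mathcal H})$, and the new centered logits are $\ell=\rho z+sz'$.

We can write $U=\alpha W_0/\varsigma^2+(\sigma/\varsigma)N'$, with $N'$ standard and independent of $W_0$. Given $W_0$, the law of $y^*$ is thus a smooth probability vector $\chi(z)$, whose entries are strictly ordered like those of $z$. Define

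$$[z]=\sqrt{1+|z|^2},\qquad w^2=1-\rho+u(sz'),\qquad f=\langle S(\ell)-S(z),\chi(z)\rangle+c_1[z]w^2.$$

*Step 1: the conditional mean is negative.* Let $H(\rho,\delta)=\mathbb E_z\langle S(\rho z+\delta),\chi(z)\rangle$. With $\pi=S(\rho z)$,

$$\partial_\rho H(\rho,0)=\mathbb E\sum_{i<j}\pi_i\pi_j(z_i-z_j)(\chi_i-\chi_j)\ge c\qquad\text{on }[0,1].$$

We bound $H(\rho,\delta)$ in three ranges.

- For $\rho\in[1/2,1]$, Proposition 1 with $G=2$ and parameters $(\rho\alpha,\rho\sigma)$ gives $H(\rho,\delta)\le H(\rho,0)-c\,u(\delta)$.
- For $\rho\in(0,1/2]$, it gives $H(\rho,\delta)\le H(\rho,0)\le H(1/2,0)$.
- For $\rho\le0$, use shift invariance to give $z$ independent coordinates. The functions $S(\rho z+\delta)_i$ and $\chi_i(z)$ are oppositely monotone in each coordinate. By Harris's inequality they are nonpositively correlated, so $H(\rho,\delta)\le1/m=H(0,0)$.

In all cases $H(1,0)-H(\rho,\delta)\ge c(1-\rho+u(\delta))$. For small $c_1$, we conclude that $\bar f(z'):=\mathbb E_zf\le-cw^2$.

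*Step 2: a resolvent representation.* Let $\mathcal L$ be the Ornstein–Uhlenbeck generator of $W_0/\varsigma$. On functions of $z$ alone, or of $\ell$ alone, it acts as $\mathcal L_0=\varsigma^2\operatorname{tr}\nabla^2-z\cdot\nabla$. Hence

$$\mathcal L\langle S(\ell),\chi(z)\rangle=\langle(\mathcal L_0S)(\ell),\chi(z)\rangle+\langle S(\ell),\mathcal L_0\chi(z)\rangle+2\rho\varsigma^2\langle\nabla S(\ell),\nabla\chi(z)\rangle.\tag{13}$$

The functions $S,\nabla S,\mathcal L_0S$ are bounded and Lipschitz. For the last of these, use $z\cdot\nabla S_i=\sum_jS_iS_j(z_i-z_j)$, together with $S_iS_j\le e^{-|z_i-z_j|}$ and $|\nabla(S_iS_j)|\le CS_iS_j$.

The functions $\chi,\nabla\chi,\mathcal L_0\chi$ are bounded. Indeed, $\chi_i$ is a Gaussian smoothing of an indicator, and $z\cdot\nabla\chi_i=\sum_{j\ne i}(z_j-z_i)\partial_j\chi_i$. Each $|\partial_j\chi_i|$ is at most a constant times the conditional density of $v_i-v_j$ at zero, which is at most $Ce^{-c(z_i-z_j)^2}$.

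Subtract from (13) its value at $\ell=z$, $\rho=1$. The difference has magnitude at most

$$C(\min\{1,|\ell-z|\}+1-\rho)\le C[z]w.$$

Also $|\mathcal L[z]|\le C[z]$ and $|\mathcal Lu(sz')|\le Cs^2+2u(sz')\le Cw^2$. Therefore $|(1-\mathcal L)f|\le C[z]w$.

Set $\Psi=(1-\mathcal L)(f-\bar f)$. Since $\mathcal L$ commutes with averaging over $z$,

$$\mathbb E_z\Psi=0,\qquad|\Psi|\le C[z]w,\qquad f-\bar f=\int_0^\infty e^{-t}e^{t\mathcal L}\Psi\,dt.\tag{14}$$

*Step 3: conditional decoupling.* Let $\nu$ be any law for $W_0/\varsigma$ with finite $\mathrm{Ent}(\nu)$. Let $\mathcal K_{\xi,t}(z')$ be the relative entropy of the law of $z$ given $z'$ under $\nu_t$, with respect to $\mathcal N(0,\varsigma^2I_{\mathcal H})$.

For fixed $z'$, (14) shows that $\Psi$ is centered and sub-Gaussian with scale $Cw$ under this Gaussian. The Gibbs variational principle gives

$$\mathbb E_{\nu_t}[\Psi\mid z']\le Cw\sqrt{\mathcal K_{\xi,t}(z')}.$$

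The conditional score of $z/\varsigma$ is $\mathbb E_{\nu_t}[\Phi_\xi\nabla\log\varrho_t\mid z,z']$. Apply the last inequality in (3) conditionally, then Jensen's inequality, then the first two facts in (3):

$$\mathbb E_\xi\mathbb E_{\nu_t}\mathcal K_{\xi,t}\le\tfrac12\mathbb E_\xi\mathbb E_{\nu_t}|\Phi_\xi\nabla\log\varrho_t|^2\le\frac{I(\nu_t)}{2n}\le\frac{\mathrm{Ent}(\nu)}{2nt}.$$

This step uses nothing about how the directions $x'$ are distributed across contexts.

Under the evolution, $z'$ is contracted and receives independent noise of bounded variance. Since $s^2\le2(1-\rho)$, we have $\mathbb E_{\nu_t}w^2\le C\,\mathbb E_\nu w^2$. Put $Z=\mathbb E_\xi f$ and $X=\mathbb E_\xi\mathbb E_\nu w^2$. Step 1, (14) and Cauchy–Schwarz give

$$\mathbb E_\nu Z\le-cX+C\sqrt{\frac{X\,\mathrm{Ent}(\nu)}n}\int_0^\infty\frac{e^{-t}}{\sqrt t}\,dt\le C_1\frac{\mathrm{Ent}(\nu)}n.$$

Choosing $\varrho\propto e^{nZ/C_1}$ yields $\mathbb Ee^{nZ/C_1}\le1$. By Markov's inequality and a union bound, $Z\le CD/n$ for all $\vartheta$, except with probability $e^{-D}/2$.

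*Step 4: realized divergence and accuracy.* We have

$$D_{\rm KL}(S(\ell)\|S(z))\le C\min\{|\ell-z|^2,\ |\ell-z|,\ [z]\}\le C[z]w^2.$$

For the last inequality, use the middle term when $(1-\rho)|z|\ge|sz'|$, and the other two otherwise. Step 3 now implies

$$\mathbb E_\xi\langle S(\ell)-S(z),\chi(z)\rangle\le CD/n-c\,\mathrm{KL}(\vartheta)/T.$$

Given $W_0$, the left side is the mean of $\bar p_\vartheta-\bar p_0$ over $N'$. Apply (5) to $N'$ with $e(\xi)=|S(\ell)-S(z)|$. By Pinsker's inequality, $\mathbb E_\xi e(\xi)^2\le2\,\mathrm{KL}(\vartheta)/T$. Except with probability $e^{-D}/2$, for all $\vartheta$,

$$\bar p_\vartheta-\bar p_0\le C\frac Dn-c\frac{\mathrm{KL}(\vartheta)}T+C\sqrt{\frac Dn\cdot\frac{\mathrm{KL}(\vartheta)}T}.$$

The arithmetic–geometric mean inequality absorbs the last term into the first two. $\square$

## 6 Conclusion

In this model, LoRA is a KL regularizer in a precise sense. Reward-preserving adapters remain near the reference for all time. On a single layer, KL-free training solves a KL-regularized problem with the coefficient (8), up to a vanishing relative error. The effect requires both a small adapter and a reference that beats chance.

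The results assume Gaussian frozen and target weights that are independent of the features, and independent contexts along a response. Their constants are not optimized, and the exact coefficient is proved only for one adapted layer at fixed response length. They do not exclude instabilities that destroy the reward, and we have not tested them on language models. Equation (9) suggests such a test: at convergence, the ratio of objective gain to KL divergence should not depend on the rank.
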